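\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\kap}{\varkappa}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BQ}{\mathbb{Q}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title[Stabilization with fast sampling and small noise]{Logarithmic thresholds for feedback stabilization with fast periodic sampling and small noise}
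\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a globally asymptotically controllable nonlinear system with a compact control set. It is sampled with period $\delta$ and perturbed by Brownian and jump noise of size $\eps$ with smooth coefficients. The aim is to enforce a fixed decay estimate, up to a given tolerance and over a given finite horizon, with high probability from every initial state in a ball. First, suppose that the samples carry independent Gaussian errors of size $\eta$. We show that, as the parameters vanish, one memoryless feedback succeeds whenever $\eta\log(1/\delta)$ is small; the known worst-case results require $\eta=O(\delta)$. This feedback is randomized in general, and deterministic for control-affine systems with a convex control set. Second, for such affine systems, a smooth feedback with Lipschitz constant $O(\log(1/\eps))$ succeeds, provided that $\delta\log(1/\eps)$ is small and the noise has either a Brownian part covering the control directions or nondegenerate jumps of infinite activity. If the convexified system violates Brockett's condition and $\eps,\delta$ are polynomially related, then for long horizons and small tolerances both scales are optimal among time-invariant memoryless feedbacks. The proofs bound the loss of Lyapunov decay by the rate of volume expansion.
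\end{abstract}

\maketitle

\section{Introduction}\label{S:Intro}

A digital controller reads the state of a plant at isolated instants and keeps its action constant in between. If the plant is also exposed to noise, this \emph{sample-and-hold} loop carries two small parameters, the sampling period $\delta$ and the noise size $\eps$. Their joint limit was studied by Dhama and Pahlajani \cite{DP20,DP22}, and then by Dhama \cite{Dha22}, who allowed jumps and a drift that is nonlinear in the control. For a fixed regular feedback, the state stays within $O(\eps+\delta)$ of the ideal closed loop on finite time intervals, and its fluctuations depend on the limit of $\delta/\eps$.

These results presuppose a regular feedback for the ideal system. Many controllable systems, such as the nonholonomic integrator, have no continuous stabilizing feedback at all, because they violate Brockett's condition \cite{Bro83}. Clarke, Ledyaev, Sontag and Subbotin \cite{CLSS97} showed that every asymptotically controllable system can nevertheless be stabilized by a discontinuous feedback in the sample-and-hold sense. Such a feedback is fragile. It can tolerate all small measurement errors at all high sampling rates only if the system has a smooth control Lyapunov function \cite{LS99}. The general positive results \cite{Son99,CLRS00} require errors smaller than a constant times $\delta$, unless the controller is given memory \cite{Pri05}.

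This theory concerns worst-case disturbances. Random ones may instead help, by moving the state away from the places where a continuous feedback cannot decide between two routes. We therefore ask: \emph{how small can the noise be, and how fast the sampling, before Brockett's obstruction reappears?} The goal of this paper is to answer this question up to constant factors.

More precisely, we consider the stochastic differential equation ({\sc sde})
\begin{equation}\label{E:sde}
dY_t=b(Y_t,u_k)\,dt+\eps\sigma(Y_{t-})\,dW_t+\eps\int_E F(Y_{t-},\zeta)\,\widetilde N(dt,d\zeta),\qquad k\delta<t\le(k+1)\delta,
\end{equation}
where $u_k$ is computed from the sample taken at time $k\delta$. We assume that $\dot y=b(y,u)$ is globally asymptotically controllable with controls in a compact set, and that $\sigma$ and $F$ are smooth. A loop succeeds if, from every initial state in a given ball, it satisfies a fixed decay estimate up to a given tolerance on $[0,T]$, with probability tending to one. We prove three theorems.

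\begin{enumerate}
\item If the samples carry independent Gaussian errors of size $\eta$, then a single memoryless feedback succeeds whenever $\eta\le c/\log(1/\delta)$. It is deterministic for control-affine systems with a convex control set, and randomized otherwise (Theorem \ref{T:sensor}).
\item For such affine systems with exact samples, a smooth feedback with Lipschitz constant $C\log(1/\eps)$ succeeds when $\delta\log(1/\eps)$ is small. Here the Brownian noise must cover the control directions, or the jumps must be nondegenerate and of infinite activity (Theorem \ref{T:smooth}).
\item Suppose that the convexified system violates Brockett's condition, $T$ is large and the tolerance is small. Then no time-invariant memoryless feedback improves the first scale if $\eps\le\delta^a$, or the second if $\delta\le\eps^a$, where $a>0$ is any fixed number (Theorem \ref{T:converse} and Corollary \ref{C:sharp}).
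\end{enumerate}

Thus a sensor of accuracy $\eta$ with Gaussian errors can be read at rates up to $e^{c/\eta}$, whereas the worst-case results allow rates of order $1/\eta$. For an obstructed system without plant noise, every time-invariant memoryless feedback fails at rates beyond $e^{C/\eta}$.

The proof starts from a semiconcave control Lyapunov function $V$. Averaging a descent feedback at scale $\eta$ destroys the descent near the ridges of $V$, whose geometry can be very complicated. Our main estimate, Lemma \ref{L:key}, avoids this geometry. It shows that, with coefficients frozen, the rate of descent lost at a point is at most $C\eta$ times the divergence of the averaged vector field there. A trajectory that loses a fixed amount of descent must therefore expand volume by a factor $e^{c/\eta}$. Since the motion takes place in a bounded set, such trajectories start from a set of volume $O(e^{-c/\eta})$. Finally, the noise in the loop acts like a random displacement of the initial state, of size polynomial in the small parameters.

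We now describe related work. The analysis of \cite{Dha22,DP22} has been extended to long times \cite{DS24} and random sampling \cite{IK26}, and \cite{SWZLM26} shows that fast sampling preserves exponential stability with high probability. All three assume a regular closed loop. Cesaroni \cite{Ces06} used semiconcave Lyapunov functions to show that open-loop stabilizability survives small diffusion. Osinenko, Yaremenko and Malaniya \cite{OYM22} studied sampled feedback built from nonsmooth Lyapunov functions under bounded noise. Nishimura et al.\ \cite{NTWY11} proposed inserting Wiener processes into the feedback in order to stabilize the nonholonomic integrator. To our knowledge, the thresholds above have not been determined before.

Several ideas have precedents. The escape time $\log(1/\eps)$ from a hyperbolic equilibrium is due to Kifer \cite{Kif81}. Volume growth underlies Rantzer's criterion for almost everywhere convergence \cite{Ran01}, and a thin set of bad initial points appears in the analysis of perturbed gradient descent \cite{JGNKJ17}. Our argument needs no hyperbolicity and no description of the trapped set. Other borrowed tools are credited where they are used.

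The paper is organized as follows. Section \ref{S:PS} formulates the problem and states the results. Section \ref{S:LLN} proves the converse theorem. Section \ref{S:descent} proves the two stabilization theorems through Propositions \ref{P:block}--\ref{P:loss}, which rest on lemmas proved in Section \ref{S:lemmas}. Section \ref{S:conclusion} lists some open questions.

\subsection*{Notation and conventions}
We write $\triangleq$ for definitions. The symbol $|\cdot|$ denotes the Euclidean norm, the operator norm or Lebesgue measure, and $B(x,\rho)$ is an open ball. The vectors $Z,Z',Z_0,Z_1,\dots$ are independent and standard Gaussian in $\BR^n$, with density $\gamma$. We put $t_k\triangleq k\delta$, and $\BP_y$ indicates that $Y_0=y$. Symmetric matrices are ordered as quadratic forms. Constants denoted by $C$ may change from line to line and never depend on $\eps,\delta,\eta$. A function $\beta(\rho,t)$ is of class $\mathcal{KL}$ if it is continuous, vanishes at $\rho=0$, increases in $\rho$ and decreases to zero as $t\to\infty$. We always require $\beta(\rho,0)\ge\rho$.

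\subsection*{Preliminaries}
In \eqref{E:sde}, $W$ is a finite-dimensional Brownian motion and $N$ is an independent Poisson random measure with intensity $dt\,\nu(d\zeta)$. The measure $\nu$ is $\sigma$-finite on a Borel subset $E$ of a Euclidean space, and $\widetilde N$ is the compensated measure.

A function $V$ is \emph{locally semiconcave} on an open set if, near each point, $V-C|\cdot|^2$ is concave for some $C$. We use the following theorem of Rifford \cite{Rif00}. Under Assumption \ref{A:control} below, there are continuous positive definite functions $V,w_0$ on $\BR^n$ such that $V$ is proper, $V$ is locally semiconcave on $\BR^n\setminus\{0\}$, and $\min_{u\in U}p\cdot b(x,u)\le-w_0(x)$ for every proximal subgradient $p$ of $V$ at every $x\neq0$. By Alexandrov's theorem, $\nabla V(x)$ is a proximal subgradient for almost every $x$.

Put $g(v)\triangleq\inf_x\{w_0(x)/4+|v-V(x)|\}$ and $w\triangleq g\circ V$. Then $g$ is $1$-Lipschitz, $g(0)=0$, $g>0$ on $(0,\infty)$, and
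\begin{equation}\label{E:clf}
\min_{u\in U}\nabla V(x)\cdot b(x,u)\le-4w(x)\qquad\text{for a.e. }x.
\end{equation}
Choose increasing homeomorphisms $\alpha_1,\alpha_2$ of $[0,\infty)$ with $\alpha_1(|x|)\le V(x)\le\alpha_2(|x|)$. Let $\mathsf z(t,v)$ solve $\dot{\mathsf z}=-g(\mathsf z)/2$, $\mathsf z(0)=v$. Then
\begin{equation}\label{E:beta}
\beta_*(\rho,t)\triangleq\alpha_1^{-1}\big(\mathsf z(t,\alpha_2(\rho))\big)
\end{equation}
is of class $\mathcal{KL}$. It depends only on the noise-free system.

\section{Problem Statement and Main Results}\label{S:PS}

We close the loop \eqref{E:sde} in one of two ways.

\begin{itemize}
\item[(S)] \emph{Noisy sensor.} The control $u_k$ is drawn from $\Pi(Y_{t_k}+\eta Z_k,\cdot)$, where $\eta>0$ and $\Pi$ is a probability kernel from $\BR^n$ to $U$. The errors $Z_k$, the random variables used for the draws, and $(W,N)$ are independent. A deterministic feedback corresponds to a kernel of point masses.
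\item[(L)] \emph{Lipschitz feedback.} The samples are exact and $u_k=\kappa(Y_{t_k})$ for a Lipschitz map $\kappa:\BR^n\to U$.
\end{itemize}

The next two assumptions hold throughout.

\begin{assumption}[Controllability]\label{A:control}
The set $U\subset\BR^m$ is compact. The map $b:\BR^n\times U\to\BR^n$ is continuous, locally Lipschitz in $x$ uniformly in $u$, and $b(0,u)=0$ for some $u\in U$. There is $\beta_0\in\mathcal{KL}$ such that, for every $y_0$, some measurable $U$-valued control gives a solution of $\dot y=b(y,u)$ with $|y_t|\le\beta_0(|y_0|,t)$ for all $t\ge0$.
\end{assumption}

\begin{assumption}[Regularity of the noise]\label{A:noise}
The maps $\sigma$ and $F(\cdot,\zeta)$ are $C^\infty$, the map $F$ is jointly measurable, and $\int_E\|F(\cdot,\zeta)\|^2_{C^j(B(0,R))}\,\nu(d\zeta)<\infty$ for all $j$ and $R$.
\end{assumption}

We call the system \emph{affine} if $U$ is convex and $b(x,u)=b_0(x)+G(x)u$ with $b_0,G$ locally Lipschitz. Loop (L) is considered only for affine systems. Its success requires some noise to be present.

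\begin{assumption}[Excitation]\label{A:excite}
The system is affine and one of the following holds.
\begin{itemize}
\item[(a)] $G(x)=\sigma(x)Q(x)$ for $x\ne0$, where $Q$ is Borel and locally bounded on $\BR^n\setminus\{0\}$.
\item[(b)] For each compact $K\subset\BR^n\setminus\{0\}$ and each $\ell>0$, there are a Borel set $E_0\subset E$ with $\ell\le\nu(E_0)<\infty$ and a constant $C_\ell$ such that
\[
\nu\{\zeta\in E_0:F(x,\zeta)\in A\}\le C_\ell|A|\qquad\text{for all }x\in K\text{ and Borel }A\subset\BR^n.
\]
\end{itemize}
\end{assumption}

\begin{remark}
Condition (a) covers invertible $\sigma$, and also noise that enters only through the actuators, $\sigma=G$. Condition (b) holds if $F(x,\zeta)=F_0(x)\zeta$ with $F_0(x)$ invertible for $x\ne0$, and $\nu$ has an absolutely continuous part of infinite mass. The jumps may have finite variation.
\end{remark}

A \emph{specification} is a quadruple $(\beta,R,T,r)$ with $\beta\in\mathcal{KL}$ and $R,T,r>0$. The probability that a given loop meets it is
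\[
\pp(\beta,R,T,r)\triangleq\inf_{|y_0|\le R}\BP_{y_0}\big(|Y_t|\le\beta(|y_0|,t)+r\ \text{ for all }t\in[0,T]\big).
\]
A path that explodes counts as a failure. The infimum over \emph{all} initial states is what makes topological obstructions visible.

We now construct the feedback. Fix a probability measure $\mu$ with support $U$, and put
\begin{equation}\label{E:gibbs}
\Pi_*(y,du)\triangleq\frac{e^{-\nabla V(y)\cdot b(y,u)/\theta(y)}\,\mu(du)}{\int_Ue^{-\nabla V(y)\cdot b(y,u')/\theta(y)}\,\mu(du')}.
\end{equation}
At the origin and where $V$ is not differentiable, set $\Pi_*=\mu$. The function $\theta:\BR^n\setminus\{0\}\to(0,\infty)$ is continuous and so small that
\begin{equation}\label{E:descent}
\int_U\nabla V(y)\cdot b(y,u)\,\Pi_*(y,du)\le-3w(y)\qquad\text{for a.e. }y.
\end{equation}
Such a function exists. Indeed, on a compact annulus the maps $u\mapsto\nabla V(y)\cdot b(y,u)$ are uniformly bounded and equicontinuous. For $\iota>0$, each is within $\iota$ of its minimum on a set of $\mu$-measure at least some $m_\iota>0$. The set where it exceeds its minimum by $2\iota$ then has $\Pi_*$-measure at most $e^{-\iota/\theta}/m_\iota$. By \eqref{E:clf}, all small values of $\theta$ work on that annulus, and we take a continuous function below these local thresholds.

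For affine systems we also put
\[
\kappa_*(y)\triangleq\int_Uu\,\Pi_*(y,du),\qquad\kappa_\eta(y)\triangleq\BE\,\kappa_*(y+\eta Z).
\]
The map $\kappa_\eta$ is $C^\infty$, takes values in $U$, and has Lipschitz constant at most $\operatorname{diam}(U)/\eta$. Neither $\Pi_*$ nor $\kappa_*$ depends on $R,T,r$, on the small parameters or on the noise coefficients.

\begin{theorem}[Stabilization with noisy measurements]\label{T:sensor}
Let Assumptions \ref{A:control} and \ref{A:noise} hold. For all $R,T,r>0$ there is $c>0$ such that loop {\rm(S)} with $\Pi=\Pi_*$ satisfies $\pp(\beta_*,R,T,r)\to1$ as $(\eps,\delta,\eta)\to0$ subject to
\begin{equation}\label{E:regimeS}
\eps\ge0,\qquad\eta\log(1/\delta)\le c.
\end{equation}
If the system is affine, the same is true for the deterministic feedback $u_k=\kappa_*(Y_{t_k}+\eta Z_k)$.
\end{theorem}

\begin{theorem}[Stabilization with logarithmic gain]\label{T:smooth}
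Let Assumptions \ref{A:control}--\ref{A:excite} hold. For all $R,T,r>0$ there is $c>0$ such that loop {\rm(L)} with $\kappa=\kappa_\eta$ satisfies $\pp(\beta_*,R,T,r)\to1$ as $(\eps,\delta,\eta)\to0$ subject to
\begin{equation}\label{E:regimeL}
\eps>0,\qquad\eta\log(1/\eps)\le c,\qquad\delta\le c\eta.
\end{equation}
In particular, if $\delta\log(1/\eps)\le c^2$, a smooth feedback with Lipschitz constant $O(\log(1/\eps))$ suffices.
\end{theorem}

We turn to the converse. A specification $(\beta,R,T,r)$ is \emph{obstructed} if there is no locally Lipschitz vector field $f$, with $f(x)\in\co b(x,U)$ for all $x$, whose solutions satisfy
\begin{equation}\label{E:ideal}
|y_t|\le\beta(|y_0|,t)+2r\qquad\text{for all }|y_0|\le R,\ t\in[0,T].
\end{equation}
The next proposition is a finite-time form of Brockett's theorem.

\begin{proposition}\label{P:brockett}
If $\bigcup_{|x|\le R}\co b(x,U)$ is not a neighborhood of $0$, then every specification with $\beta(R,T/2)+2r<R$ is obstructed.
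\end{proposition}

\begin{theorem}[Converse]\label{T:converse}
Let Assumptions \ref{A:control} and \ref{A:noise} hold, and let $(\beta,R,T,r)$ be obstructed. There is $C$ such that, for all $\eps\in[0,1]$ and $\delta\in(0,1]$,
\[
\pp(\beta,R,T,r)\le(\eps+\sqrt\delta)\,e^{C(1+\Lambda)}.
\]
This holds for loop {\rm(S)} with any kernel $\Pi$ and $\Lambda=1/\eta$. For affine systems, it also holds for loop {\rm(L)} with any $\Lambda$-Lipschitz feedback.
\end{theorem}

\begin{corollary}[Sharp thresholds]\label{C:sharp}
Let Assumptions \ref{A:control} and \ref{A:noise} hold, let $(\beta_*,R,T,r)$ be obstructed, and fix $a>0$.
\begin{itemize}
\item[(i)] Let $\eta^*$ be the supremum of those $\eta$ for which some loop {\rm(S)} has $\pp\ge1/2$. Then $\eta^*\asymp1/\log(1/\delta)$ as $\delta\to0$, uniformly in $0\le\eps\le\delta^a$.
\item[(ii)] Under Assumption \ref{A:excite}, let $\Lambda^*$ be the infimum of the Lipschitz constants of feedbacks for which loop {\rm(L)} has $\pp\ge1/2$. Then $\Lambda^*\asymp\log(1/\eps)$ as $\eps\to0$, uniformly in $0<\delta\le\eps^a$.
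\end{itemize}
Here $\asymp$ means that the ratio stays between two positive constants.
\end{corollary}

\begin{remark}[An example]
The nonholonomic integrator $\dot y=(u_1,u_2,y_1u_2-y_2u_1)$, $|u|\le1$, satisfies Assumption \ref{A:control}. No nonzero multiple of $(0,0,1)$ is a velocity, so Proposition \ref{P:brockett} applies for every $R$. Assumption \ref{A:excite} holds with $\sigma=G$. It also holds with $\sigma=0$, $F(x,\zeta)=\zeta$ and $\nu(d\zeta)=|\zeta|^{-3}d\zeta$ on the punctured unit ball.
\end{remark}

\begin{remark}[Comparison with earlier regimes]
In \cite{Dha22} the feedback is fixed, and the ratio $\delta/\eps$ affects only the first correction to the ideal trajectory. Here the relevant quantities are $\eta\log(1/\delta)$ and $\Lambda^{-1}\log(1/\eps)$, and they affect the motion at order one. Corollary \ref{C:sharp}(ii) covers Regimes 1 and 2 of \cite{Dha22}, where $\delta=O(\eps)$. Part (i) covers Regimes 2 and 3, where $\eps=O(\delta)$.
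\end{remark}

\begin{remark}[Infinite activity is needed]
Let $\sigma=0$, $\nu(E)<\infty$ and $\int_EF\,d\nu=0$. With probability $e^{-\nu(E)T}$ there is no jump, and loop (L) follows its deterministic path for $\eps=0$. If the specification is obstructed, Theorem \ref{T:converse} shows that this path fails from some initial state when $\delta$ is small. Hence $\limsup_{\delta\to0}\pp\le1-e^{-\nu(E)T}$ for every $\eps$ and every Lipschitz feedback, and the conclusion of Theorem \ref{T:smooth} is false.
\end{remark}

\section{Limiting mean behavior and the converse}\label{S:LLN}

Theorem \ref{T:converse} follows from a law of large numbers of the type proved in \cite{Dha22}, once the dependence on the feedback is tracked.

\begin{proof}[Proof of Theorem \ref{T:converse}]
Given the past at time $t_k$, the control $u_k$ has law $\overline\Pi(Y_{t_k},\cdot)$. Here $\overline\Pi(x,\cdot)$ is the point mass at $\kappa(x)$ in loop (L), and $\BE\,\Pi(x+\eta Z,\cdot)$ in loop (S). Put
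\[
f(x)\triangleq\int_Ub(x,u)\,\overline\Pi(x,du)\in\co b(x,U).
\]
The laws of $x+\eta Z$ and $x'+\eta Z$ differ by at most $|x-x'|/\eta$ in total variation. So in both loops $f$ has Lipschitz constant at most $C(1+\Lambda)$ on each fixed ball.

Since the specification is obstructed, some solution of $\dot y=f(y)$ with $|y_0|\le R$ has a first time $t_*\le T$ at which $|y_{t_*}|=\beta(|y_0|,t_*)+2r$. Start $Y$ from this $y_0$. Multiply $b,f,\sigma,F$ by a smooth compactly supported function equal to one on $B(0,\beta(R,0)+3r)$. This changes neither $y$ on $[0,t_*]$ nor the event that $Y$ meets the specification.

Write $k(s)=\lfloor s/\delta\rfloor$ and $\bar s=t_{k(s)}$. The error $e_t\triangleq Y_t-y_0-\int_0^tf(Y_s)\,ds$ is the sum of the two stochastic integrals in \eqref{E:sde} and of
\[
\int_0^t\big[b(Y_{\bar s},u_{k(s)})-f(Y_{\bar s})\big]ds+\int_0^t\big[b(Y_s,u_{k(s)})-b(Y_{\bar s},u_{k(s)})+f(Y_{\bar s})-f(Y_s)\big]ds.
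\]
The first integral interpolates linearly a martingale with increments bounded by $C\delta$. In the second, $\BE|Y_s-Y_{\bar s}|\le C\sqrt\delta$. Doob's inequality therefore gives $\BE\sup_{t\le T}|e_t|\le C(1+\Lambda)(\eps+\sqrt\delta)$. By Gronwall's inequality,
\[
\BE\sup_{t\le T}|Y_t-y_t|\le(\eps+\sqrt\delta)e^{C(1+\Lambda)}.
\]
If $Y$ meets the specification, then $|Y_{t_*}-y_{t_*}|\ge r$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:brockett}]
We use the classical degree argument. Suppose that $f$ satisfies \eqref{E:ideal}, and let $y_t(x)$ be its flow. If $|x|=R$, then $|y_t(x)|<R$ on $[T/2,T]$. Hence $y_t(x)\ne x$ for $0<t\le T$, since an orbit of period at most $T$ returns to $x$ during $[T/2,T]$. In particular $f(x)\ne0$.

The maps $(y_t(x)-x)/t$ thus form a homotopy without zeros on the sphere, from $f$ to $(y_T(x)-x)/T$. The latter map is homotopic to $-x$ without zeros, because $|y_T(x)|<R$. So $f$ has degree $(-1)^n$ on $B(0,R)$, and $f(B(0,R))$ contains a neighborhood of $0$. This contradicts the hypothesis.
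\end{proof}

\begin{proof}[Proof of Corollary \ref{C:sharp}]
For the lower bound in (i), take $\eta=c/\log(1/\delta)$ in Theorem \ref{T:sensor}. For the upper bound in (ii), take $\eta=c/\log(1/\eps)$ in Theorem \ref{T:smooth}. The other two bounds follow by taking logarithms in $1/2\le(\eps+\sqrt\delta)e^{C(1+\Lambda)}$.
\end{proof}

\section{Analysis of the descent}\label{S:descent}

We treat the three loops of Theorems \ref{T:sensor} and \ref{T:smooth} together. Limits are taken as $(\eps,\delta,\eta)\to0$, subject to \eqref{E:regimeS} in loop (S) and to \eqref{E:regimeL} in loop (L). Assumption \ref{A:excite} is in force for loop (L).

\subsection{Proof of Theorems \ref{T:sensor} and \ref{T:smooth}}
It is enough to prove descent over a short block of time, away from the origin.

\begin{proposition}\label{P:block}
Let $K\subset\BR^n\setminus\{0\}$ be compact. For every sufficiently small $\tau>0$ there is $c>0$ such that, with $J\triangleq\lceil\tau/\delta\rceil$,
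\[
\inf_{x_0\in K}\BP_{x_0}\big(V(Y_{J\delta})\le V(x_0)-J\delta\,w(x_0)\big)\longrightarrow1.
\]
\end{proposition}

\begin{proof}[Proof of Theorems \ref{T:sensor} and \ref{T:smooth}]
Choose $v_0\in(0,1/2)$ so that $\alpha_1^{-1}(v+3v_0)\le\alpha_1^{-1}(v)+r$ for $0\le v\le\alpha_2(R)$. Put
\[
K_1\triangleq\{V\le\alpha_2(R)+1\},\qquad K\triangleq K_1\cap\{V\ge v_0\}.
\]
The drift is locally bounded and $\eps\to0$. So for small $\tau$, with probability tending to one uniformly in $Y_0\in K_1$, we have $|Y_t-Y_0|\le C\tau$ for $t\le2\tau$, where $C$ does not depend on $\tau$. Fix $\tau\le1/2$ so small that $V$ oscillates by at most $v_0$ along such paths and that Proposition \ref{P:block} applies. Take $c$ from that proposition.

Let $\bar\tau=J\delta\in[\tau,2\tau]$ and $V_j=V(Y_{j\bar\tau})$. At most $T/\tau+1$ blocks are needed to cover $[0,T]$. Apply the Markov property at the start of each. With probability tending to one, every such block that starts in $K_1$ has oscillation at most $v_0$, and every such block that starts in $K$ satisfies
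\[
V_{j+1}\le V_j-\bar\tau g(V_j)\le\mathsf z(\bar\tau,V_j).
\]
The second inequality holds because $g$ is $1$-Lipschitz, so that $g(\mathsf z(t,v))\le e^{t/2}g(v)\le2g(v)$ for $t\le1$.

By induction, $V_j\le\max\{\mathsf z(j\bar\tau,V_0),2v_0\}$, and in particular all blocks start in $K_1$. For $t\in[j\bar\tau,(j+1)\bar\tau]$ we obtain $V(Y_t)\le V_{j+1}+v_0\le\mathsf z(t,V_0)+3v_0$. By \eqref{E:beta} and the choice of $v_0$, this gives $|Y_t|\le\beta_*(|y_0|,t)+r$.
\end{proof}

\subsection{Proof of Proposition \ref{P:block}}\label{SS:local}
We first localize and freeze the coefficients. Choose $\rho_0>0$ so that the closed $\rho_0$-neighborhood $K'$ of $K$ avoids the origin. Multiply $b,\sigma,F$ in \eqref{E:sde} by one function in $C_c^\infty(\BR^n\setminus\{0\})$ that equals one on $K'$, and leave the feedback unchanged. By Lemma \ref{L:flow} below, the paths we consider stay in $K'$ with probability tending to one, so it suffices to treat the modified equation. Put $M\triangleq1+\sup|b|$.

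By semiconcavity, there are $C_V,L>0$ such that for each $x_0\in K$ the function
\[
\phi(y)\triangleq V(y)-C_V|y-x_0|^2
\]
is concave and $L$-Lipschitz on $B(x_0,\rho_0)$. Extend it from this ball to $\BR^n$ as the infimum of its supporting affine functions. The extension is concave and $L$-Lipschitz. Put $P\triangleq\nabla\phi$ and $\phi_\eta(y)\triangleq\BE\,\phi(y+\eta Z)$. The frozen velocity, feedback and mean velocity are
\[
a(u)\triangleq b(x_0,u),\qquad\pi_p(du)\triangleq\frac{e^{-p\cdot a(u)/\theta(x_0)}\mu(du)}{\int e^{-p\cdot a/\theta(x_0)}\,d\mu},\qquad v(p)\triangleq\int a\,d\pi_p.
\]
For the randomized loop, let $m_p$ be the law of $a(u)$ under $\pi_p$, and let $\Pi=\Pi_*$. For the two affine loops, let $m_p$ be the point mass at $v(p)$, and let $\Pi(y,\cdot)$ be the point mass at $\kappa_*(y)$. In all cases $m_p$ has mean $v(p)$. We also set
\[
\kap\triangleq\tfrac13\min_Kw,\qquad s\triangleq\delta/\eta,\qquad s_1\triangleq2L\sqrt n/\kap.
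\]

We work in $B\triangleq B(x_0,\rho)$, where $\rho\le\rho_0/3$ will be chosen small, and take
\[
\delta\le\tau\le\min\{1/2,\ \rho/(16M)\}.
\]
From now on, constants do not depend on $x_0,\rho,\tau$. The symbol $\omega$ denotes any quantity bounded by $\omega_0(\rho)+o(1)$, uniformly in $x_0\in K$. Here $\omega_0(\rho)\to0$ as $\rho\to0$, and $o(1)\to0$ as $(\eps,\delta,\eta)\to0$ with $\rho,\tau$ fixed.

For almost every $y\in B(x_0,3\rho)$, the exponents defining $\Pi_*(y,\cdot)$ and $\pi_{P(y)}$ differ by at most $\omega$. These two measures are therefore within $\omega$ in total variation. In the affine case we also have $a(\kappa_*(y))=\int a(u)\,\Pi_*(y,du)$. Together with \eqref{E:descent}, this gives, for such $y$ and every $1$-Lipschitz function $h$,
\begin{equation}\label{E:frozen}
\Big|\int h(a(u))\,\Pi(y,du)-\int h\,dm_{P(y)}\Big|\le\omega,\qquad P(y)\cdot v(P(y))\le-3w(x_0)+\omega.
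\end{equation}
Since $\BP(\eta|Z|>\rho)\to0$, these estimates can be used inside Gaussian averages centered in $B(x_0,2\rho)$, at the cost of another error $\omega$.

The two central quantities are the \emph{loss of descent} and the \emph{expansion rate}:
\begin{equation}\label{E:XiGamma}
\begin{aligned}
\Xi_\eta(y)&\triangleq\BE\big[\big(\nabla\phi_\eta(y)-P(y+\eta Z)\big)\cdot v(P(y+\eta Z))\big],\\
\Gamma_\eta(y)&\triangleq\BE\big[Z\cdot v(P(y+\eta Z))\big]=\eta\,\dv_y\BE\,v(P(y+\eta Z)).
\end{aligned}
\end{equation}
The total loss over a block is $\LL\triangleq\delta\sum_{k<J}\Xi_\eta(Y_{t_k})$.

\begin{proposition}\label{P:lyap}
If $\rho$ is small enough, then with $\BP_{x_0}$-probability tending to one, uniformly in $x_0\in K$,
\[
V(Y_{J\delta})\le V(x_0)-2J\delta\,w(x_0)+\LL.
\]
In loop {\rm(S)} with $s>s_1$, the same holds with $\kap J\delta$ in place of $\LL$.
\end{proposition}

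\begin{proposition}\label{P:loss}
Consider loop {\rm(L)}, or loop {\rm(S)} with $s\le s_1$. If $\rho$ is small enough, then for every $\tau$ as above there is $c>0$ such that
\[
\sup_{x_0\in K}\BP_{x_0}(\LL>3\kap J\delta)\longrightarrow0.
\]
\end{proposition}

Proposition \ref{P:block} follows from these two propositions, since $3\kap\le w(x_0)$. \qed

\subsection{Proofs of Propositions \ref{P:lyap} and \ref{P:loss}}
We need four lemmas, which are proved in Section \ref{S:lemmas}. The first turns the plant noise into a small change of coordinates.

\begin{lemma}\label{L:flow}
For small $\eps$ there are random maps $\psi_t:\BR^n\to\BR^n$, with $\psi_0=\id$, and a stopping time $\varsigma$, with $\BP(\varsigma\le1)\le C\eps$. Both are defined in the filtration of $(W,N)$, and they do not depend on the initial state or the controls. For $t<\varsigma$ we have $\|\psi_t-\id\|_{C^2}\le\sqrt\eps$ and $Y_t=\psi_t(X_t)$, where
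\begin{equation}\label{E:ode}
\dot X_t=b_t(X_t,u_k),\qquad b_t(x,u)\triangleq D\psi_t(x)^{-1}b(\psi_t(x),u),\qquad X_0=Y_0.
\end{equation}
\end{lemma}

For $t<\varsigma$ and small $\eps$, it follows that $|b_t-b|\le C\sqrt\eps$, that $|b_t|\le M$, and that $b_t$ is $C$-Lipschitz in $x$. On $\{\varsigma>1\}$ the process $X$ therefore moves by at most $2M\tau\le\rho/8$ during a block. In particular, $X$ stays in $B$ if it starts in $B(x_0,\rho/4)$, and $Y$ stays in $B(x_0,\rho/4)$ if it starts at $x_0$.

The second lemma is the main estimate of the paper.

\begin{lemma}\label{L:key}
There is $C_1$ such that, for all $y$ and $\eta$,
\[
0\le\Xi_\eta(y)\le C_1\Gamma_\eta(y).
\]
Moreover, $\Xi_\eta\le2LM$ and $\Xi_\eta$ is $C/\eta$-Lipschitz. There is also $C_2$ such that
\begin{equation}\label{E:shift}
\Xi_\eta(y')\le\kap/2+C_2\Gamma_{\eta/\sqrt2}(y)\qquad\text{whenever }|y'-y|\le s_1M\eta.
\end{equation}
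\end{lemma}

In loop (S) the feedback is discontinuous, and $\delta$ may be comparable with $\eta$. The third lemma replaces the Jacobian computation in that case.

\begin{lemma}\label{L:transport}
There is $c_3>0$ such that, for all $y$, $\eta$ and $0<s\le s_1$,
\[
\iint\gamma(z+s\mathsf a)\,m_{P(y+\eta z)}(d\mathsf a)\,dz\le1-c_3s\,\Gamma_{\eta/\sqrt2}(y).
\]
\end{lemma}

Condition on $(W,N)$ with $\varsigma>1$. Then $(X_{t_k})_{k\le J}$ is a time-inhomogeneous Markov chain, which is deterministic in loop (L). Let $\mathsf K_k$ be its transition kernels, and put
\[
\lambda\triangleq\min\{1/C_1,\ c_3/C_2\}.
\]

\begin{lemma}\label{L:step}
There is $s_0>0$ with the following property. Consider loop {\rm(L)} with $s\le s_0$, or loop {\rm(S)} with $s\le s_1$. If $\rho$ and then $(\eps,\delta,\eta)$ are small enough, then for all $k<J$ and all Borel sets $A$,
\[
\int_Be^{\lambda s\,\Xi_\eta(\psi_{t_k}(x))}\,\mathsf K_k(x,A)\,dx\le e^{\lambda s\kap}|A|.
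\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{P:lyap}]
Let $\Delta_k$ be the increment over $(t_k,t_{k+1}]$ of the noise terms in \eqref{E:sde}. Given the past and $(Z_k,u_k)$, it has mean zero and second moment at most $C\eps^2\delta$. On $\{\varsigma>1\}$ the path stays in $B$, so
\begin{equation}\label{E:increment}
|Y_{t_{k+1}}-Y_{t_k}-\delta a(u_k)-\Delta_k|\le\delta\omega.
\end{equation}
In all three loops, the conditional mean of $a(u_k)$ given the past is $\bar a(Y_{t_k})$, where $\bar a(y)\triangleq\BE\int a(u)\,\Pi(y+\eta Z,du)$. By \eqref{E:frozen} and \eqref{E:XiGamma}, for $y\in B$,
\[
\nabla\phi_\eta(y)\cdot\bar a(y)\le\nabla\phi_\eta(y)\cdot\BE\,v(P(y+\eta Z))+\omega\le\Xi_\eta(y)-3w(x_0)+\omega.
\]
Concavity gives $\phi_\eta(Y_{t_{k+1}})-\phi_\eta(Y_{t_k})\le\nabla\phi_\eta(Y_{t_k})\cdot(Y_{t_{k+1}}-Y_{t_k})$. Summing over $k$, we obtain on $\{\varsigma>1\}$
\[
\phi_\eta(Y_{J\delta})-\phi_\eta(x_0)\le\LL+J\delta(-3w(x_0)+\omega)+\mathsf M,
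\]
where
\[
\mathsf M\triangleq\sum_{k<J}\nabla\phi_\eta(Y_{t_k})\cdot\big[\delta\big(a(u_k)-\bar a(Y_{t_k})\big)+\Delta_k\big].
\]
This is a sum of martingale differences, and $\BE\,\mathsf M^2\le C(\delta+\eps^2)\to0$. Also $|\phi_\eta-\phi|\le L\sqrt n\,\eta$, and on $\{\varsigma>1\}$ we have $C_V|Y_{J\delta}-x_0|^2\le C_V(2M\tau+\sqrt\eps)^2\le\tau\omega$. For small $\rho$, all errors together are at most $J\delta\min_Kw$ with probability tending to one. This proves the first claim.

For $s>s_1$ we follow the worst-case argument of \cite{Son99,CLRS00}. Put $\widehat Y_k=Y_{t_k}+\eta Z_k$, which is almost surely a point of differentiability of $\phi$. Concavity at $\widehat Y_k$ gives
\[
\phi(Y_{t_{k+1}})-\phi(Y_{t_k})\le P(\widehat Y_k)\cdot(Y_{t_{k+1}}-Y_{t_k})+2L\eta|Z_k|.
\]
Insert \eqref{E:increment}. By \eqref{E:frozen}, the conditional mean of $P(\widehat Y_k)\cdot a(u_k)$ is at most $-3w(x_0)+\omega$ when $Y_{t_k}\in B$. The mean of $2L\eta|Z_k|$ is at most $2L\sqrt n\,\delta/s_1=\kap\delta$. The centered terms again sum to a variable with second moment at most $C(\delta+\eps^2)$. We conclude as before.
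\end{proof}

\begin{proof}[Proof of Proposition \ref{P:loss}]
Take $\rho$ as in Lemma \ref{L:step}, and let $c\triangleq\min\{s_0,\lambda\kap\tau/(4n)\}$.

\emph{Step 1: the bad initial states have small volume.} Condition on $(W,N)$ with $\varsigma>1$. Let $\mathfrak m_0$ be Lebesgue measure on $B(x_0,\rho/4)$, and define
\[
\mathfrak m_{k+1}(A)\triangleq\int e^{\lambda s\,\Xi_\eta(\psi_{t_k}(x))}\,\mathsf K_k(x,A)\,\mathfrak m_k(dx).
\]
For $k\le J$ these measures are carried by $B$. By Lemma \ref{L:step} and induction, $\mathfrak m_k$ has density at most $e^{\lambda s\kap k}$. The total mass of $\mathfrak m_J$ is the integral, over initial states, of the conditional mean of $e^{\lambda\LL/\eta}$. This mass is at most $|B|e^{\lambda\kap J\delta/\eta}$. Applying Markov's inequality and averaging over $(W,N)$, we get
\begin{equation}\label{E:thin}
\int_{B(x_0,\rho/4)}\BP_y\big(\LL>2\kap J\delta,\ \varsigma>1\big)\,dy\le Ce^{-\lambda\kap\tau/\eta}\le Ce^{-4nc/\eta}.
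\end{equation}
It remains to pass from this average to the single initial state $x_0$.

\emph{Step 2: loop {\rm(S)}, and loop {\rm(L)} under Assumption \ref{A:excite}{\rm(a)}.} We use a Girsanov shift, in the spirit of the generalized couplings of \cite{HMS11}. Let $\Upsilon$ be uniform on the unit ball and independent of everything else. Put $\varrho=\delta\eta$ in loop (S) and $\varrho=\eps^2\eta$ in loop (L). Let $Y$ be the closed loop started at $x_0$. Let $Y'$ solve \eqref{E:sde} from $x_0+\varrho\Upsilon$ with the same noise and with \emph{the controls $u_k$ of $Y$}. Since the controls agree, the gain of the feedback does not enter Gronwall's inequality, and
\begin{equation}\label{E:openloop}
\BE\sup_{t\le1}|Y_t-Y'_t|^2\le C\varrho^2.
\end{equation}
Let $\LL'$ be the total loss along $Y'$. Since $\Xi_\eta$ is $C/\eta$-Lipschitz and $\varrho/\eta\to0$, we have $\LL-\LL'\to0$ in probability.

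We now construct a measure $\BQ$, close to $\BP$, under which $Y'$ is itself a closed loop. In loop (S), put $h_k=(Y_{t_k}-Y'_{t_k})/\eta$, which is known before $Z_k$ is drawn. Set
\[
\frac{d\BQ}{d\BP}=\exp\Big(-\sum_{k<J}h_k\cdot Z_k-\frac12\sum_{k<J}|h_k|^2\Big).
\]
Under $\BQ$, each $Z_k+h_k$ is standard Gaussian given the past, and the other sources of randomness keep their conditional laws. Moreover $Y_{t_k}+\eta Z_k=Y'_{t_k}+\eta(Z_k+h_k)$. By \eqref{E:openloop}, the relative entropy of $\BP$ with respect to $\BQ$ is $\frac12\sum_{k<J}\BE|h_k|^2\le C\delta$.

In loop (L), put
\[
h_t=\eps^{-1}Q(Y'_{t-})\big(\kappa_\eta(Y_{t_k})-\kappa_\eta(Y'_{t_k})\big),\qquad t_k<t\le t_{k+1},
\]
with $Q$ set to zero outside the support of the cutoff. This process is bounded, and
\[
b(Y'_{t-},u_k)=b(Y'_{t-},\kappa_\eta(Y'_{t_k}))+\eps\sigma(Y'_{t-})h_t.
\]
Let $\BQ$ be the Girsanov measure under which $W+\int h\,dt$ is a Brownian motion on $[0,J\delta]$. It leaves the compensator of $N$ and the law of $\Upsilon$ unchanged. The relative entropy is $\frac12\BE\int_0^{J\delta}|h_t|^2dt\le C\varrho^2/(\eps\eta)^2=C\eps^2$.

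In both cases, $Y'$ is under $\BQ$ the closed loop started at $x_0+\varrho\Upsilon$. By Pinsker's inequality, the total variation distance between $\BP$ and $\BQ$ tends to zero. Hence \eqref{E:thin} gives
\[
\BP_{x_0}(\LL>3\kap J\delta)\le\BQ(\LL'>2\kap J\delta)+o(1)\le C\varrho^{-n}e^{-4nc/\eta}+o(1).
\]
By \eqref{E:regimeS} or \eqref{E:regimeL}, $\varrho^{-n}\le\eta^{-n}e^{2nc/\eta}$. The right side therefore tends to zero.

\emph{Step 3: loop {\rm(L)} under Assumption \ref{A:excite}{\rm(b)}.} Fix $\ell$, and take the set $E_0$ associated with $K'$ and $\ell$. Let $S_0$ be the first time at which $N$ has a mark in $E_0$, let $\zeta_0$ be that mark, and put $S=\delta\lceil S_0/\delta\rceil$. Almost surely $S_0$ is not a sampling instant. The mark $\zeta_0$ has law $\nu(\cdot\cap E_0)/\nu(E_0)$, and it is independent of $S_0$ and of the rest of the noise.

Let $\varsigma'$ be the stopping time of Lemma \ref{L:flow} for the noise after $S_0$. Put $\tau'=\min\{\tau/2,\kap\tau/(4LM)\}$ and assume $\delta\le\tau'$. The event
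\[
\Omega_1\triangleq\{S_0\le\tau',\ \ \varsigma'>S-S_0,\ \ Y_t\in B(x_0,\rho/4)\text{ for all }t\le S\}
\]
is known at time $S$, and $\BP(\Omega_1^c)\le e^{-\ell\tau'}+C\eps$.

The control held on $[S_0,S]$ does not depend on $\zeta_0$. So on $\Omega_1$,
\[
Y_S=\Psi\big(Y_{S_0-}+\eps F(Y_{S_0-},\zeta_0)\big),
\]
where the map $\Psi$ does not depend on $\zeta_0$. By Lemma \ref{L:flow}, $\Psi$ has a $2$-Lipschitz inverse when $\varsigma'>S-S_0$ and $\eps,\delta$ are small. Conditioning on everything except $\zeta_0$ and using Assumption \ref{A:excite}(b), we find
\[
\BP(\Omega_1\cap\{Y_S\in A\})\le C'_\ell\,\eps^{-n}|A|\qquad\text{for all Borel }A.
\]
On $\Omega_1$, the samples before $S$ contribute at most $2LMS\le\kap\tau$ to $\LL$. Since $\Xi_\eta\ge0$, the remaining samples contribute at most the loss of a full block started at $S$. The Markov property at the sampling instant $S$ and \eqref{E:thin} now give
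\[
\BP_{x_0}(\LL>3\kap J\delta)\le e^{-\ell\tau'}+C\eps+CC'_\ell\,\eps^{-n}e^{-4nc/\eta}.
\]
The last term tends to zero because $\eps^{-n}\le e^{nc/\eta}$. Letting $\ell\to\infty$ completes the proof.
\end{proof}

\section{Proofs of Lemmas \ref{L:flow} through \ref{L:step}}\label{S:lemmas}

\begin{proof}[Proof of Lemma \ref{L:flow}]
For $\eps=0$ take $\psi_t=\id$ and $\varsigma=\infty$. Otherwise, $\psi$ is the stochastic flow of the noise alone (see \cite{Kun04}), which we construct directly. Fix an integer $j>n/2+2$. The Sobolev space $\mathcal H=H^j(\BR^n;\BR^n)$ embeds continuously in $C_b^2$. Let $f$ be smooth and supported in a fixed ball. By the standard composition estimates in $H^j$, the map $\xi\mapsto f\circ(\id+\xi)$ from the unit ball of $\mathcal H$ to $H^j$ is bounded and Lipschitz, with constants at most $C\|f\|_{C^{j+1}}$.

Let $\hat\xi$ denote the projection of $\xi$ onto this unit ball. By Assumption \ref{A:noise}, the $\mathcal H$-valued equation
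\[
d\xi_t=\eps\sigma(\id+\hat\xi_{t-})\,dW_t+\eps\int_EF(\id+\hat\xi_{t-},\zeta)\,\widetilde N(dt,d\zeta),\qquad\xi_0=0,
\]
has bounded Lipschitz coefficients, the jump coefficient being measured in $L^2(\nu;\mathcal H)$. It has a unique c\`adl\`ag solution, and Doob's inequality gives $\BE\sup_{t\le1}\|\xi_t\|_{\mathcal H}^2\le C\eps^2$. Let $\varsigma$ be the first time at which $\|\xi_t\|_{\mathcal H}>c'\sqrt\eps$, where $c'$ is the reciprocal of the embedding constant. Put $\psi_t=\id+\xi_t$. The bounds on $\varsigma$ and $\psi_t$ follow.

Given the controls used by $Y$, solve \eqref{E:ode} up to $\varsigma$ and stop $X$ there. Then $X$ is adapted and Lipschitz in time. Evaluation at $X_t$ is a Lipschitz path of bounded linear maps on $\mathcal H$, so the product rule gives
\[
d\big(\psi_t(X_t)\big)=(d\xi_t)(X_t)+D\psi_t(X_t)\dot X_t\,dt.
\]
Thus $\psi_t(X_t)$ solves \eqref{E:sde} with these controls before $\varsigma$. It equals $Y_t$ by pathwise uniqueness.
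\end{proof}

\begin{proof}[Proof of Lemma \ref{L:key}]
Write $\theta_0=\theta(x_0)$, $\Sigma=\Cov_\mu(a)$ and $q=\exp(2LM/\min_K\theta)$. Differentiation gives $\mathsf A(p)\triangleq-Dv(p)=\theta_0^{-1}\Cov_{\pi_p}(a)$. For $|p|\le L$, the density of $\pi_p$ with respect to $\mu$ lies in $[1/q,q]$. Since a variance is the minimal mean square distance to a constant,
\begin{equation}\label{E:compare}
(q\theta_0)^{-1}\Sigma\le\mathsf A(p)\le q\theta_0^{-1}\Sigma,\qquad|p|\le L.
\end{equation}
Put $\mathsf d(y_1,y_2)\triangleq-\frac12\big(P(y_1)-P(y_2)\big)\cdot\big(v(P(y_1))-v(P(y_2))\big)$. Since $\mathsf A\ge0$, we have $0\le\mathsf d\le2LM$. Since $\nabla\phi_\eta(y)=\BE P(y+\eta Z)$, we also have
\begin{equation}\label{E:pair}
\Xi_\eta(y)=\BE\,\mathsf d(y+\eta Z,y+\eta Z').
\end{equation}
This gives $0\le\Xi_\eta\le2LM$ and the Lipschitz bound. Together with \eqref{E:compare}, it also gives
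\begin{equation}\label{E:Xi-cov}
\Xi_\eta(y)\le q\theta_0^{-1}\tr\big(\Sigma\Cov P(y+\eta Z)\big).
\end{equation}

To prove $\Xi_\eta\le C_1\Gamma_\eta$, we may assume that $\phi$ is smooth, with bounded derivatives of all positive orders. Indeed, mollification preserves concavity and the Lipschitz constant, and the gradients converge almost everywhere. Put $\mathsf B\triangleq-\BE D^2\phi(y+\eta Z)\ge0$. We claim that
\begin{equation}\label{E:cov}
\Cov P(y+\eta Z)\le2L\eta\,\mathsf B.
\end{equation}
For $0\le t<\eta^2$, let $\phi^t(x)=\BE\,\phi(x+\sqrt{\eta^2-t}\,Z)$ and $\mathsf B_t=-D^2\phi^t$. Concavity and Gaussian integration by parts give $0\le\mathsf B_t\le L(\eta^2-t)^{-1/2}I$. Hence $\mathsf B_t^2\le L(\eta^2-t)^{-1/2}\mathsf B_t$.

Let $\mathsf W$ be an $n$-dimensional Brownian motion. By It\^o's formula, $\nabla\phi^t(y+\mathsf W_t)$ is a martingale with differential $-\mathsf B_t(y+\mathsf W_t)\,d\mathsf W_t$ and terminal value $P(y+\mathsf W_{\eta^2})$. Also $\BE\,\mathsf B_t(y+\mathsf W_t)=\mathsf B$. The It\^o isometry therefore yields
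\[
\Cov P(y+\eta Z)=\int_0^{\eta^2}\BE\,\mathsf B_t(y+\mathsf W_t)^2\,dt\le L\,\mathsf B\int_0^{\eta^2}\frac{dt}{\sqrt{\eta^2-t}}=2L\eta\,\mathsf B,
\]
which is \eqref{E:cov}.

On the other hand, Gaussian integration by parts and \eqref{E:compare} give
\[
\Gamma_\eta(y)=\eta\,\BE\tr\big[\mathsf A(P(y+\eta Z))\,(-D^2\phi)(y+\eta Z)\big]\ge\eta(q\theta_0)^{-1}\tr(\Sigma\mathsf B).
\]
Combining this with \eqref{E:Xi-cov} and \eqref{E:cov}, we obtain $\Xi_\eta\le C_1\Gamma_\eta$ with $C_1=2Lq^2$.

For \eqref{E:shift}, write $y'=y+\eta h$ with $|h|\le s_1M$. Choose a ball in $\BR^{2n}$ that contains $(Z+h,Z'+h)$ with probability at least $1-\kap/(4LM)$, for all such $h$. On this ball, the density of $(Z+h,Z'+h)$ is at most a constant times that of $(Z,Z')/\sqrt2$. Since $0\le\mathsf d\le2LM$, formula \eqref{E:pair} gives $\Xi_\eta(y')\le\kap/2+C\,\Xi_{\eta/\sqrt2}(y)$. The main inequality at scale $\eta/\sqrt2$ finishes the proof.
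\end{proof}

\begin{proof}[Proof of Lemma \ref{L:transport}]
Let $\tilde\gamma(z)=\pi^{-n/2}e^{-|z|^2}$ be the density of $Z/\sqrt2$, and put $c_3=2^{-n/2}e^{-s_1^2M^2}$. Then $\gamma(z+s\mathsf a)\ge c_3\tilde\gamma(z)$ for $|\mathsf a|\le M$ and $s\le s_1$. For a probability kernel $\mathfrak n_z(d\mathsf a)$ on $\{|\mathsf a|\le M\}$, consider the inequality
\begin{equation}\label{E:linear}
\iint\big[\gamma(z+s\mathsf a)+2c_3s\,\tilde\gamma(z)\,z\cdot\mathsf a\big]\,\mathfrak n_z(d\mathsf a)\,dz\le1.
\end{equation}
It is preserved under mixtures of kernels. By dominated convergence, it is also preserved when $\mathfrak n_z$ converges weakly for almost every $z$. For $\mathfrak n_z=m_{P(y+\eta z)}$, the second term integrates to $\sqrt2\,c_3s\,\Gamma_{\eta/\sqrt2}(y)$, which is nonnegative by Lemma \ref{L:key}. So it suffices to prove \eqref{E:linear} for this kernel. Since $m_p$ is weakly continuous in $p$, we may again assume that $\phi$ is smooth, with bounded derivatives of all positive orders.

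The first step is a change of variables of the kind used in displacement interpolation \cite{McC97}. Let $H$ be smooth and concave with $|\nabla H|\le M$, and put $\mathsf v(z)=\nabla H(P(y+\eta z))$. The matrix $D\mathsf v$ is a product of two nonnegative symmetric matrices, so its eigenvalues are nonnegative. Therefore
\[
\det(I+sD\mathsf v)\ge1+s\dv\mathsf v\ge1.
\]
Since $\mathsf v$ is bounded, $z\mapsto z+s\mathsf v(z)$ is a proper local diffeomorphism of $\BR^n$. By Hadamard's theorem it is a diffeomorphism. Hence
\[
1=\int\gamma(z+s\mathsf v)\det(I+sD\mathsf v)\,dz\ge\int\gamma(z+s\mathsf v)\,dz+c_3s\int\tilde\gamma\,\dv\mathsf v\,dz.
\]
After an integration by parts, this is \eqref{E:linear} for the point masses at $\mathsf v(z)$. The choice $H(p)=-\theta_0\log\int e^{-p\cdot a/\theta_0}d\mu$, with $\theta_0=\theta(x_0)$, has $\nabla H=v$. This settles the affine loops.

For the randomized loop, suppose first that $\mu$ has finitely many atoms $u^i$, with weights $\mu_i>0$. Let $\mathsf g_i$ be independent standard Gumbel variables, and put
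\[
l_i(p)=\theta_0(\log\mu_i+\mathsf g_i)-p\cdot a(u^i).
\]
For each $p$, the maximizer $i^*$ of $l_i(p)$ is almost surely unique, and $u^{i^*}$ has law $\pi_p$. This is the Gumbel representation of the logit distribution \cite{McF74}. For $\iota>0$, the function $H_\iota=-\iota\log\sum_ie^{l_i/\iota}$ is smooth and concave, and $|\nabla H_\iota|\le M$. Moreover $\nabla H_\iota(p)\to a(u^{i^*})$ almost surely as $\iota\to0$. Apply the first step to $H_\iota$, average over $(\mathsf g_i)$, and let $\iota\to0$. This gives \eqref{E:linear} for $m_{P(y+\eta z)}$.

A general $\mu$ is a weak limit of finitely supported measures, and the corresponding laws $m_p$ converge weakly for each $p$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:step}]
Write $\psi=\psi_{t_k}$. Let $\Phi^u$ be the flow of \eqref{E:ode} from $t_k$ to $t_{k+1}$ with the constant control $u$. It is a homeomorphism, and both it and its inverse are $e^{C\delta}$-Lipschitz.

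\emph{Loop {\rm(S)}.} Integrating over the measured value $\hat y$, we have
\[
\mathsf K_k(x,A)=\iint\eta^{-n}\gamma\Big(\frac{\hat y-\psi(x)}\eta\Big)\mathbf 1_A(\Phi^u(x))\,\Pi(\hat y,du)\,d\hat y.
\]
In the integral to be estimated, fix $(\hat y,u)$ and substitute $x'=\Phi^u(x)$. Only points $x'$ within $M\delta$ of $B$ occur. For such a point put
\[
y=\psi(x'),\qquad\tilde a(u)=\delta^{-1}\big[y-\psi\big((\Phi^u)^{-1}(x')\big)\big].
\]
By Lemma \ref{L:flow}, $y\in B(x_0,2\rho)$ and $|\tilde a(u)-a(u)|\le\omega$ for all $u$. In particular $|\tilde a|\le M$. Now substitute $\hat y=y+\eta z$. The left side of the lemma, as a measure in $A$, has density at $x'$ at most
\[
e^{C\delta}\,\sup_ue^{\lambda s\,\Xi_\eta(y-\eta s\tilde a(u))}\;\mathsf I,\qquad\mathsf I\triangleq\iint\gamma(z+s\tilde a(u))\,\Pi(y+\eta z,du)\,dz.
\]

On $\{|\mathsf a|\le M\}$, the function $\mathsf a\mapsto\gamma(z+s\mathsf a)$ has Lipschitz constant at most $Cse^{-|z|^2/4}$. Replacing $\tilde a$ by $a$ thus changes $\mathsf I$ by at most $s\omega$. Replacing the law of $a(u)$ by $m_{P(y+\eta z)}$ also changes it by at most $s\omega$. For $|z|<\rho/\eta$ this follows from \eqref{E:frozen}, and the remaining $z$ contribute at most $Cs\int_{|z|\ge\rho/\eta}e^{-|z|^2/4}dz$. Write $\Gamma=\Gamma_{\eta/\sqrt2}(y)\ge0$. Lemma \ref{L:transport} gives
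\[
\mathsf I\le1-c_3s\Gamma+s\omega\le e^{-c_3s\Gamma+s\omega}.
\]
By \eqref{E:shift} and $\delta=s\eta$, the density is at most
\[
\exp\big(s\,[\,\omega+\lambda\kap/2+(\lambda C_2-c_3)\Gamma\,]\big).
\]
Since $\lambda C_2\le c_3$, this is at most $e^{\lambda s\kap}$ once $\omega\le\lambda\kap/2$.

\emph{Loop {\rm(L)}.} Let $s\le1$. The chain is deterministic, with transition map
\[
\mathcal T(x)=\Phi^{u(x)}(x),\qquad u(x)=\kappa_\eta(\psi(x)).
\]
The map $u$ is $C/\eta$-Lipschitz. So the trajectories $x_t,x'_t$ from $x,x'\in B$ satisfy $|x_t-x'_t|\le C|x-x'|$ during the sampling interval. The map $u\mapsto b_t(x'_t,u)-a(u)$ is affine, and its linear part has norm at most $\omega$. It follows that
\[
\mathcal T(x)-x-\delta a(u(x))=\int_{t_k}^{t_{k+1}}\big[b_t(x_t,u(x))-a(u(x))\big]dt
\]
has Lipschitz constant at most $C\delta+C\delta\omega/\eta\le s\omega$ on $B$.

Hence $\mathcal T-\id$ is $Cs$-Lipschitz on $B$, and $\mathcal T$ is injective there if $s_0$ is small. Put $y=\psi(x)$. Since $|D\psi-I|\le\sqrt\eps$, we have for almost every $x\in B$
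\[
|D\mathcal T(x)-I-\delta D(a\circ\kappa_\eta)(y)|\le s\omega.
\]
Because $a$ is affine, \eqref{E:frozen} gives
\[
\eta\dv(a\circ\kappa_\eta)(y)=\BE\big[Z\cdot a(\kappa_*(y+\eta Z))\big]\ge\Gamma_\eta(y)-\omega.
\]
For small matrices $\mathsf X$ we have $\log\det(I+\mathsf X)\ge\tr\mathsf X-C|\mathsf X|^2$. By Lemma \ref{L:key} and $\lambda\le1/C_1$,
\[
\log\det D\mathcal T(x)\ge s\big(\Gamma_\eta(y)-\omega-Cs\big)\ge\lambda s\,\Xi_\eta(y)-\lambda s\kap,
\]
provided that $Cs_0\le\lambda\kap/2$ and $\omega\le\lambda\kap/2$. The area formula for the injective Lipschitz map $\mathcal T$ gives $\int_B\mathbf 1_A(\mathcal T(x))\det D\mathcal T(x)\,dx\le|A|$, and the lemma follows.
\end{proof}

\section{Conclusions and future research directions}\label{S:conclusion}

We have shown that an exponentially small amount of randomness is enough to overcome Brockett's obstruction in a sampled loop, over a finite horizon and up to a fixed tolerance. Under the hypotheses of Corollary \ref{C:sharp}, the largest admissible Gaussian measurement error is of order $1/\log(1/\delta)$, and the smallest admissible gain is of order $\log(1/\eps)$.

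Several questions remain. The constants in the upper and lower bounds do not match, and it would be interesting to identify the limiting motion when $\eta\log(1/\delta)$ has a finite positive limit. For systems that are not affine, we do not know whether a single deterministic feedback can replace $\Pi_*$. Our theorems also do not cover non-Gaussian sensor errors, jumps confined to the control directions, or the optimal gain when $\delta\log(1/\eps)$ is large.

\begin{thebibliography}{SWZLM26}

\bibitem[Bro83]{Bro83} R.~W. Brockett. Asymptotic stability and feedback stabilization. In \emph{Differential Geometric Control Theory}, pages 181--191. Birkh\"auser, 1983.

\bibitem[Ces06]{Ces06} A.~Cesaroni. Lyapunov stabilizability of controlled diffusions via a superoptimality principle for viscosity solutions. \emph{Appl. Math. Optim.}, 53:1--29, 2006.

\bibitem[CLRS00]{CLRS00} F.~H. Clarke, Yu.~S. Ledyaev, L.~Rifford, and R.~J. Stern. Feedback stabilization and Lyapunov functions. \emph{SIAM J. Control Optim.}, 39:25--48, 2000.

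\bibitem[CLSS97]{CLSS97} F.~H. Clarke, Yu.~S. Ledyaev, E.~D. Sontag, and A.~I. Subbotin. Asymptotic controllability implies feedback stabilization. \emph{IEEE Trans. Automat. Control}, 42:1394--1407, 1997.

\bibitem[Dha22]{Dha22} S.~S. Dhama. Asymptotic analysis of dynamical systems driven by Poisson random measures with periodic sampling. arXiv preprint, 2022.

\bibitem[DP20]{DP20} S.~Dhama and C.~D. Pahlajani. Approximation of linear controlled dynamical systems with small random noise and fast periodic sampling. arXiv:2001.07057.

\bibitem[DP22]{DP22} S.~Dhama and C.~D. Pahlajani. Fluctuation analysis for a class of nonlinear systems with fast periodic sampling and small state-dependent white noise. arXiv:2205.09395.

\bibitem[DS24]{DS24} S.~S. Dhama and K.~Spiliopoulos. Uniform-in-time bounds for a stochastic hybrid system with fast periodic sampling and small white-noise. arXiv:2404.18242.

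\bibitem[HMS11]{HMS11} M.~Hairer, J.~C. Mattingly, and M.~Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related Fields}, 149:223--259, 2011.

\bibitem[IK26]{IK26} S.~R. Iyer and V.~Kumar. Fast random sampling and small noise analysis for stochastic control models. arXiv:2603.16399.

\bibitem[JGNKJ17]{JGNKJ17} C.~Jin, R.~Ge, P.~Netrapalli, S.~M. Kakade, and M.~I. Jordan. How to escape saddle points efficiently. In \emph{Proc. 34th International Conference on Machine Learning}, 2017.

\bibitem[Kif81]{Kif81} Y.~Kifer. The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. \emph{Israel J. Math.}, 40:74--96, 1981.

\bibitem[Kun04]{Kun04} H.~Kunita. Stochastic differential equations based on L\'evy processes and stochastic flows of diffeomorphisms. In \emph{Real and Stochastic Analysis}, pages 305--373. Birkh\"auser, 2004.

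\bibitem[LS99]{LS99} Yu.~S. Ledyaev and E.~D. Sontag. A Lyapunov characterization of robust stabilization. \emph{Nonlinear Anal.}, 37:813--840, 1999.

\bibitem[McC97]{McC97} R.~J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 128:153--179, 1997.

\bibitem[McF74]{McF74} D.~McFadden. Conditional logit analysis of qualitative choice behavior. In \emph{Frontiers in Econometrics}, pages 105--142. Academic Press, 1974.

\bibitem[NTWY11]{NTWY11} Y.~Nishimura, K.~Tanaka, Y.~Wakasa, and Y.~Yamashita. Stochastic asymptotic stabilizers for deterministic input-affine systems based on stochastic control Lyapunov functions. arXiv:1112.5808.

\bibitem[OYM22]{OYM22} P.~Osinenko, G.~Yaremenko, and G.~Malaniya. On stochastic stabilization via non-smooth control Lyapunov functions. arXiv:2205.13409.

\bibitem[Pri05]{Pri05} C.~Prieur. Asymptotic controllability and robust asymptotic stabilizability. \emph{SIAM J. Control Optim.}, 43:1888--1912, 2005.

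\bibitem[Ran01]{Ran01} A.~Rantzer. A dual to Lyapunov's stability theorem. \emph{Systems Control Lett.}, 42:161--168, 2001.

\bibitem[Rif00]{Rif00} L.~Rifford. Existence of Lipschitz and semiconcave control-Lyapunov functions. \emph{SIAM J. Control Optim.}, 39:1043--1064, 2000.

\bibitem[Son99]{Son99} E.~D. Sontag. Clocks and insensitivity to small measurement errors. \emph{ESAIM Control Optim. Calc. Var.}, 4:537--557, 1999.

\bibitem[SWZLM26]{SWZLM26} K.~Sun, Y.~Wang, S.~Zhou, W.~Lin, and X.~Mao. High-probability sampled-data stabilization of general nonlinear stochastic systems. arXiv:2609.27345.

\end{thebibliography}

\end{document}
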